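# From Skew Bisubmodularity to Arbitrary Edge Directions: A Characterization and an Algorithmic Min-Max Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujishige, Tanigawa, and Yoshida proved a min-max formula for generalized skew bisubmodular functions and showed that these functions can be minimized in strongly polynomial time. We extend these results to every rational polytope that is given by an oracle for its support function, a list containing its edge directions, and a bound on the size of its vertices. We also allow an arbitrary linear cost and an arbitrary linear map in the formula. Both sides can be solved by a strongly polynomial reduction to explicit linear programs whose columns are unit vectors and the images of the listed directions. The algorithm is therefore strongly polynomial whenever these programs are solvable in strongly polynomial time, for instance when every image has at most two nonzero entries. The proof rests on a characterization of the convex functions that are affine on the cells of a hyperplane arrangement.

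## 1 Introduction

Let $V$ be a finite set, let $3^V$ be the set of ordered pairs of disjoint subsets of $V$, and let $\boldsymbol\alpha=(\alpha^+,\alpha^-)$ be a pair of positive vectors. A function $f:3^V\to\mathbb R$ with $f(\emptyset,\emptyset)=0$ has a positively homogeneous extension $\widehat f$ that is linear on each simplex of a natural division of the rectangle $[-\alpha^-,\alpha^+]$. Fujishige, Tanigawa, and Yoshida [9] showed that $\widehat f$ is convex exactly when $f$ is *$\boldsymbol\alpha$-bisubmodular*, a notion generalizing that of Huber, Krokhin, and Powell [12]. In that case $\widehat f$ is the support function of a polytope $\mathrm P(f)$, and

$$\min\{\|x\|_{\boldsymbol\alpha}\mid x\in \mathrm P(f)\}=\max\{-f(\mathbf X)\mid \mathbf X\in3^V\},\tag{1}$$

where $\|x\|_{\boldsymbol\alpha}=\max\{-\langle y,x\rangle\mid y\in[-\alpha^-,\alpha^+]\}$.

The value in (1) can be computed in strongly polynomial time by the ellipsoid method [9] (see also [11]) or combinatorially [8]. These algorithms, like the recent fast one for submodular functions [5], exploit the lattice structure of the domain. General oracle methods [3, 6, 10, 13] have operation counts that depend on a condition measure or on the size of the coefficients describing the solutions or facets.

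For explicit linear programs, strongly polynomial algorithms are known for matrices with small entries [15] and for matrices with two nonzero entries per column [2]. Algorithms for all explicit programs have recently been announced; see [17], which attributes the first to OpenAI. None of our proofs depends on these announcements. They do not apply directly to $\mathrm P(f)$, which is defined by exponentially many inequalities.

In this paper we show that only one property of $\mathrm P(f)$ is needed: its edges have polynomially many known directions. For any rational polytope $P$ with this property we consider

$$\min\{\langle c,x\rangle+\|Ax-b\|_{\boldsymbol\beta}\mid x\in P\},$$

with arbitrary $A,b,c,\boldsymbol\beta$. We reduce this problem and its dual, in strongly polynomial time, to explicit linear programming (Theorem 13). The directions may have any supports and any coefficients. The min-max identity itself is ordinary duality, and our contribution is the algorithm and the structure behind it.

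The structural result is Theorem 4. It implies that, from any point of $P$, one step in a listed direction closes a fraction of the optimality gap that depends only on the length of the list. Its closest predecessor is the approximation of submodular functions by directed cut functions [4], which uses unions and intersections. The step in Section 3.3 adapts ideas from layered interior point methods [1, 16].

A *step* of an algorithm is an arithmetic operation, a comparison, a function evaluation, or a call to a solver for

$$\min\Big\{\langle \gamma,\varphi\rangle\ \Big|\ \sum_j\varphi_ja_j=\delta,\ \underline\varphi\le\varphi\le\overline\varphi\Big\}\tag{LP}$$

and its dual, where bounds may be infinite. A reduction is *strongly polynomial* if its number of steps is polynomial in the dimensions and all its numbers, in lowest terms, have size polynomial in the input size. We write $\square=[-1,1]^n$ and take logarithms to base two.

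## 2 Convex Functions on a Hyperplane Division

We introduce capacities in Section 2.1 and use them to characterize our functions in Section 2.2.

### 2.1 A division and its capacities

Let $\ell_e$ $(e\in E)$ be $2m$ nonconstant affine functions on $\mathbb R^n$ that form pairs $\pm\ell$ and define $m$ distinct hyperplanes. A *cell* is the closure of a component of the complement of these hyperplanes. A convex function is *$E$-convex* if it is affine on every cell. These affine functions are its *pieces*.

For a convex function $D\ge0$ define the *capacity*

$$\kappa_e=\max\{\kappa\ge0\mid \kappa\ell_e\le D\text{ on }\mathbb R^n\}.$$

We shall repeatedly need to avoid cancellation.

**Lemma 1.** *Let $a_i,b_i$ $(1\le i\le r)$ be reals and let $\sigma_0>0$. One of the numbers $\sigma_0(1+j/r)$, $0\le j\le r$, has a neighborhood in which*

$$|a_i+\sigma b_i|\ge\max\{|a_i|,\sigma|b_i|\}/(4r)\qquad(1\le i\le r).$$

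*Proof.* The $i$th inequality can fail only within a closed interval whose endpoints have ratio $(1-1/(4r))^{-2}<2r/(2r-1)$. Such an interval contains at most one of the $r+1$ candidates. □

### 2.2 A characterization

Let $D\ge0$ be $E$-convex, and fix a point $x$ on none of the hyperplanes. On $\Gamma=\mathbb R^n\times\mathbb R_{>0}$ put $h(x',\tau)=\tau D(x'/\tau)$. This function is nonnegative and sublinear. It is the maximum of its linear pieces, and so it extends continuously to the closure of $\Gamma$. A *minorant* is a linear function that is at most $h$ on $\Gamma$.

Put $p=(x,1)$ and $r=m+1$. Let $\phi_0=\tau$, and let $\phi_1,\dots,\phi_m$ be the homogenized equations of the hyperplanes, scaled so that $\phi_i(p)=1$. We call $w_i=\phi_i(w)$ the *coordinates* of $w$.

**Lemma 2.** *Let $w\in\Gamma$ have distinct coordinates and let $\lambda\in[1,2]$. Suppose that $w+\lambda p$ has no zero coordinate, and let $g$ be the piece of $h$ there. Order $C=\{i\mid-\lambda<w_i\le1\}$ by decreasing $w_i$. Then*

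$$g=g_0+\sum_{i\in C}J_i\phi_i,\qquad J_i\ge0,$$

*where all partial sums are minorants, $g_0(w)\ge0$, and $g_0(w+\lambda p)\le3h(w)$. Moreover, $g_0(p)\ge0$ unless all $J_i$ vanish.*

*Proof.* If $g(p)\le0$, take $g_0=g$. Suppose that $g(p)>0$.

The half-line $w+tp$ $(t>-w_0)$ crosses the hyperplanes one at a time. At hyperplane $i$ the piece increases by a nonnegative multiple of $\phi_i$. Join consecutive pieces by segments, and precede the first piece $g'$ by the ray $\{g'-s\phi_0\mid s\ge0\}$. This gives a path of minorants, each of which equals $h$ at some point of the closed half-line.

The value at $p$ increases along the path, starting from $-\infty$. Hence some member $\bar g$ before $g$ has $\bar g(p)=0$. Evaluating $\bar g$ at its point of contact gives $\bar g(w)\ge0$.

From $\bar g$ to $g$ the path adds terms $J_i\phi_i$ with $w_i>-\lambda$, in decreasing order of $w_i$. Put $g_0=\bar g+\sum_{w_i>1}J_i\phi_i$. Then $0\le g_0(p)\le g_0(w)\le h(w)$, and the assertions follow. □

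**Lemma 3.** *Suppose that for every $i$ there is $w^i\in\Gamma$ with $w^i_i=1$ and $h(w^i)\le1$. Then $h(p)\le\rho$, where $\rho=r^{O(r^3)}$ depends only on $r$.*

*Proof.* Put

$$G=4r,\quad M_k=(4G^2)^{k+1},\quad M=M_r,\quad W=2M,\quad \nu=1/(32Gr^2).$$

Let $\mathcal Y_k$ be the open set of points $w\in\Gamma$ such that $h(w)<W$ and at most $k$ coordinates satisfy $|w_i|\le M_k$. Let $c_k$ be the supremum of $h(w+p)$ over $\mathcal Y_k$, taken to be zero if the set is empty.

For $w\in\mathcal Y_0$ the points $w\pm p$ lie in the cell of $w$, so $c_0\le2W$. Also $h(p)\le c_r$, since $\mathcal Y_r$ contains arbitrarily small multiples of $p$. It therefore suffices to prove

$$c_k\le M^{O(r)}(c_{k-1}+1).\tag{2}$$

Take $w\in\mathcal Y_k$. By continuity we may assume that its coordinates are distinct. Put $A=\{i\mid |w_i|\le M_k\}$. We may assume that $|A|=k$, since otherwise $w\in\mathcal Y_{k-1}$.

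By Lemma 1, choose $\lambda\in[1,2]$ with $|w_i+\lambda|\ge1/G$ for all $i$. For $i\in A$ let $v^i$ be the positive multiple of $w^i$ with $\max_{j\in A}|v^i_j|=1$. Then $h(v^i)\le1$ and $v^i_i>0$. Define

$$z=\nu\sum_{i\in A}v^i,\qquad w(\sigma)=w+\sigma z,\qquad \Phi(\sigma)=h(w(\sigma)+\lambda p)\qquad(0\le\sigma\le2).$$

We have $h(\sigma z)\le1$, and $|\sigma z_i|\le2r\nu\le1/(2G)$ for $i\in A$.

Call $\sigma$ *good* if $w(\sigma)$ has distinct coordinates and $|w_i(\sigma)|>M_k/G$ for all $i\notin A$. By Lemma 1, every interval $(\sigma/2,\sigma)$ contains a good value. At a good value Lemma 2 applies to $w(\sigma)$, with $C\subseteq A$. We fix a good $\sigma_1\in(1,2)$.

(I) We first bound the decrease of $\Phi$. At a good $\sigma$ we have

$$g_0(\sigma z)=g_0(w(\sigma))-g_0(w)\ge-W.$$

Since $w_i(\sigma)+\lambda\ge1/(2G)$ for $i\in C$, we also have $\sum J_i\le2G\Phi(\sigma)\le2G(\Phi(0)+1)$. Consequently

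$$\sigma\Phi'(\sigma)=g(\sigma z)\ge-\Theta,\qquad\text{where }\Theta=W+4Gr\nu(\Phi(0)+1).$$

By convexity, the left derivative at every $\sigma>0$ is at least $-2\Theta/\sigma$. Thus $\Phi$ drops by at most $2\Theta$ on each of its at most $2r$ linear pieces. This gives

$$\Phi(0)\le2\Phi(\sigma_1)+8rW+1.\tag{3}$$

(II) We next bound $\Phi(\sigma_1)$. Apply Lemma 2 to $w'=w(\sigma_1)$. Since $g_0(\sigma_1z)\ge-W$ and $g_0(v^j)\le1$ for all $j\in A$, we have $g_0(v^i)\ge-2W/\nu$ for all $i\in A$.

Let $i\in C$ with $J_i>0$. Use Lemma 1 to choose $s\in[M_k,2M_k]$ for the coordinates of $w'+sv^i$, and put $u=(w'+sv^i)/3$. Then $h(u)\le(W+1+2M)/3<W$. Every coordinate of $u$ outside $A$ exceeds $M_{k-1}$ in absolute value, and so does at least one coordinate in $A$. Hence $u\in\mathcal Y_{k-1}$.

Evaluate the partial sum ending with $i$ at $3(u+p)=w'+3p+sv^i$. The $i$th coordinate of this point is at least $1$, and its other coordinates in $C$ are at least $-2M$. We obtain

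$$J_i\le3c_{k-1}+4MW/\nu+2M\sum_{j\text{ before }i}J_j.$$

It follows that $\sum J_i\le(1+2M)^r(3c_{k-1}+4MW/\nu)$. Finally,

$$\Phi(\sigma_1)\le3(W+1)+3\sum J_i,\qquad h(w+p)\le\max\{h(w),\Phi(0)\}.$$

Together with (3), these inequalities prove (2). □

**Theorem 4.** *A convex function $F:\mathbb R^n\to\mathbb R$ is $E$-convex if and only if, for every affine function $g$ supporting $F$, the function $D=F-g$ and its capacities satisfy*

$$\max_e\kappa_e\ell_e\ \le\ D\ \le\ \rho\max_e\kappa_e\ell_e.\tag{4}$$

*Here $\rho=(m+1)^{O(m^3)}$ depends only on $m$.*

*Proof.* Let $F$ be $E$-convex. The left inequality holds by definition. For the right one we may assume, by continuity, that $x$ lies on no hyperplane. Take $\varepsilon>\max_e\kappa_e\ell_e(x)$.

If $\ell_e(x)>0$, the definition of $\kappa_e$ gives a point $x^e$ with $D(x^e)<\varepsilon\ell_e(x^e)/\ell_e(x)$. A positive multiple of $(x^e,1)$ then satisfies the hypothesis of Lemma 3 for $h/\varepsilon$ and this hyperplane. For $\phi_0$ use $(x^*,1)$, where $D(x^*)=0$. Hence $D(x)\le\rho\varepsilon$.

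Conversely, let $g$ support $F$ at an interior point of a cell. Every $\kappa_e\ell_e$ is nonpositive at that point, and hence on the whole cell. By (4), $F=g$ on the cell. □

Let $h_P(c)=\max_{x\in P}\langle c,x\rangle$ be the support function of a polytope $P$. Optimality of a vertex can be tested along its edges. Thus $h_P$ is affine on the cells of the hyperplanes orthogonal to the edge directions. Applying (4) to $h_P-\langle z,\cdot\rangle$ gives the following.

**Corollary 5.** *Suppose that every edge of $P$ is parallel to one of $m$ given vectors. For every $z\in P$ and every $c$ there is $z'\in P$ such that $z'-z$ is a multiple of one of these vectors and $\langle c,z'-z\rangle\ge(h_P(c)-\langle c,z\rangle)/\rho$.* □

## 3 Minimization of $E$-Convex Functions

Throughout this section $F$ is $E$-convex, has bounded level sets, and is given by an evaluation oracle. The normals of the $\ell_e$ span $\mathbb R^n$, and $m\ge2$. Fix a minimizer $x^*$ and put

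$$D=F-F(x^*),\qquad L(t)=\{x\mid D(x)\le t\},\qquad R_e(t)=\max_{L(t)}|\ell_e|.$$

The algorithm knows neither $D$ nor its capacities. Contracting a level set toward $x^*$ shows that

$$R_e(t)\le R_e(st)\le2sR_e(t)\qquad(s\ge1).\tag{5}$$

Let $H=2^{cm^4}$. The integer constant $c$ is chosen so that $H\ge4\rho$ and $H$ exceeds the quantities of order $m^{O(m)}$ that occur below. Put $\Lambda=H^{21}$.

Every linear program below minimizes a linear function plus nonnegative multiples of terms $\max\{\ell_e,0\}$, subject to bounds on the $\ell_e$. Each is the dual of an instance of (LP) whose columns are the normals of the $\ell_e$. When a vertex is required, we obtain one from an optimal solution by linear algebra.

### 3.1 Centers

A point $y$ is a *center at $t$* if $y\in L(t)$ and $|\ell_e(y)|\ge R_e(t)/H$ for all $e$.

Centers exist. Choose a maximizer of $|\ell_e|$ over $L(t)$ for each hyperplane, and merge these points successively by $(y,y')\mapsto(y+\sigma y')/(1+\sigma)$, with $\sigma\in[1,2]$ given by Lemma 1. The total loss is at most a factor $(12m)^m$.

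We use the following result of [10, Sections 4.3, 4.4 and 4.6]. Suppose that a convex body $K$ with $\square\subseteq K\subseteq R\square$ is given by a membership oracle. In time polynomial in $n$ and $\log R$ one can compute a rational parallelepiped $\Pi$ with $\Pi\subseteq K\subseteq\omega\Pi$. Here $\omega=O(n^2)$, and the dilation is about the midpoint of $\Pi$. We call this *rounding* $K$.

**Lemma 6.** *There is a procedure Local that takes a polyhedron $\Omega$ defined by bounds on the $\ell_e$ and positive numbers $t\le T\le\Lambda t$. After polynomially many steps it gives up, returns a center at $t$, or returns an escape point $x\notin\Omega+\Lambda(\Omega-\Omega)$.*

*If $\Omega$ is full-dimensional and $\Omega\subseteq L(T)$, the procedure does not give up, and any escape point lies in $L(2T)$.*

*Proof.* Give up if $\Omega$ is unbounded or is not full-dimensional. Choose a vertex $v_0$. For $i=1,\dots,n$ choose a nonzero linear function $\psi_i$ vanishing on $v_j-v_0$ for all $j<i$, and a vertex $v_i$ maximizing $|\psi_i(v_i-v_0)|$.

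Back substitution shows that every $x\in\Omega$ has coefficients of absolute value at most $2^n$ when $x-v_0$ is written in the basis $(v_i-v_0)$. We can therefore change coordinates so that

$$\square\subseteq\operatorname{conv}\{v_0,\dots,v_n\}\subseteq\Omega\subseteq H\square.$$

Put $\lambda=F(0)+T$ and $K=\{F\le\lambda\}$. Give up unless all $v_i$ belong to $K$. If $\Omega\subseteq L(T)$, this test is passed and $K\subseteq L(2T)$.

Round $K\cap R\square$, where $R=6\omega\Lambda H$. If $\Pi$ has a point of maximum norm greater than $3\Lambda H$, return it as an escape point. Otherwise $\omega\Pi\subseteq(R/2)\square$, so $K\subseteq\omega\Pi$ by convexity.

In the latter case write $K=L(t^*)$. Since $-x^*/R\in K$, convexity gives $T\le t^*\le(1+R)T$. Similarly, if $z$ is the midpoint of $\Pi$, then

$$t^*\le\widehat t:=(1+\omega)(\lambda-F(z))\le(1+\omega)t^*.$$

While $\widehat t>t/2$, replace $\lambda$ by $(\lambda+F(z))/2$ and round the new level set, which lies between $\frac12\Pi$ and $\omega\Pi$. Each repetition multiplies $t^*$ by a number in $[1/2,\,1-1/(2+2\omega)]$. After polynomially many repetitions we have $t/(4+4\omega)\le t^*\le t/2$.

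Now merge the maximizers of the $|\ell_e|$ over $\Pi$ as above. By (5), the resulting point satisfies

$$y\in L(t/2),\qquad|\ell_e(y)|\ge2R_e(t)/H\quad(e\in E).\tag{6}$$

In particular it is a center at $t$. □

**Corollary 7.** *Suppose that $y\in L(T)$ and $|\ell_e(y)|\ge R_e(T)/H^{20}$ for all $e$. Then a center at any given $t\in[T/H^{20},T]$ can be computed in polynomially many steps.*

*Proof.* The set $\Omega_y=\{x\mid|\ell_e(x)-\ell_e(y)|\le|\ell_e(y)|\ \forall e\}$ is symmetric about $y$ and lies in one cell. Hence $D\le2D(y)$ on $\Omega_y$. Call Local with $\Omega_y$, $t$ and $2T$. By (5), $L(4T)\subseteq y+\Lambda(\Omega_y-y)$, so there is no escape point. □

### 3.2 Long steps by linear programming

Define the *threshold* of $e$ by $t_e=\sup\{s>0\mid\kappa_eR_e(s)\ge s/H^2\}$, with $\sup\emptyset=0$.

**Lemma 8.** *There is a procedure Leap that takes a center $y$ at $t$ and a number $\tau\in(0,1)$. After polynomially many steps it returns a center at $\tau t$ or gives up. It can give up only if $[\tau t,t]$ contains a threshold.*

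*Proof.* For $S\subseteq E$ define

$$\Omega_S(\sigma)=\{x\mid\ell_e(x)\le\sigma\max\{\ell_e(y),0\}\ \ \forall e\in S\}.$$

Start with $S=E$ and repeat the following three operations.

1. Let $\mu$ be the minimum of $\sum_{e\in S:\,\ell_e(y)>0}\max\{\ell_e(x),0\}/\ell_e(y)$ subject to $\ell_e(x)\le0$ for all $e\in S$ with $\ell_e(y)<0$. Put $\sigma=\min\{1,\max\{\tau,\mu\}\}$.
2. Call Local with $\Omega=\Omega_S(3\sigma)$, $T=3H\sigma t$ and target $t'=\max\{\tau,\sigma/H^6\}t$. If it gives up, give up. If it returns a center at $\tau t$, return that center.
3. Let $x$ be the returned point. Put $d=2T$ if it is an escape point, and $d=t'$ otherwise. Delete from $S$ an index with $\ell_e(x)>H^4|\ell_e(y)|d/t$. If there is none, give up.

There are at most $2m+1$ rounds. Suppose that $[\tau t,t]$ contains no threshold, and put $S^*=\{e\mid t_e>t\}$. For $e\in S^*$, (5) gives $\kappa_e|\ell_e(y)|\ge t/H^4$, so

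$$\ell_e(x)\le H^4|\ell_e(y)|D(x)/t\qquad(x\in\mathbb R^n).\tag{7}$$

If $e\notin S^*$ and $D(x)\ge\tau t$, then $\rho\kappa_e\ell_e(x)<D(x)$. Theorem 4 therefore yields

$$D(x)\le\max\Big\{\tau t,\ \rho\max_{e\in S^*}\kappa_e\ell_e(x)\Big\}.$$

Since $\kappa_e\ell_e(y)\le t$, we have $\Omega\subseteq L(T)$ as long as $S\supseteq S^*$.

The set $\Omega_S(\sigma)$ contains some point $x_0$. The point $x_1=(1-\sigma)x_0+\sigma y$ has slack at least $\sigma|\ell_e(y)|$ in each constraint of $\Omega$. Thus $\Omega$ is full-dimensional, Local does not give up, and $D(x)\le d$. By (7), no member of $S^*$ is ever deleted.

It remains to show that a deletion is possible. Suppose that it is not.

If $x$ is an escape point, then $\ell_e(x)\le6H^5\sigma|\ell_e(y)|$ for all $e\in S$. Hence $x_1+(x-x_1)/\Lambda\in\Omega$, contrary to the definition of an escape point.

If $x$ is a center at $t'>\tau t$, then $\mu\ge\sigma$, and $\ell_e(x)\le s|\ell_e(y)|$ for all $e\in S$, where $s=\sigma/H^2$. The point $(x+sy)/(1+s)$ is feasible in the first operation and has value at most $2ms<\mu$. This is again a contradiction. □

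### 3.3 Simple numbers

The thresholds are unknown, and a direct search for them would take a number of steps depending on the input size. The next two lemmas remove this dependence.

Fix $\varepsilon>0$, to be specified later. Let $\xi$ be the vector consisting of $\varepsilon$, the capacities, and the coefficients of the $\ell_e$. It has $O(m^2)$ entries.

A positive number is *simple* if it equals $|P(\xi)/Q(\xi)|$ for integer polynomials $P,Q$ of degree at most $c'm$ whose coefficients have absolute sum at most $m^{c'm}$. The constant $c'$ is large enough to cover the expressions in the proof of Lemma 10. Each of these is formed from a bounded number of determinants of order at most $n+1$. Simple numbers occur only in the analysis.

The following lemma is a multiplicative relative of a lemma of Goemans (see [14]). It may overlap with the calibration of minors mentioned in [17], and we claim no priority for it.

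**Lemma 9.** *There is $N=O(m^2\log m)$ such that, for every $u>0$, the numbers $|\log(\sigma/u)|$ with $\sigma$ simple meet at most $N$ of the intervals $[2^j,2^{j+1})$, $j=0,1,\dots$.*

*Proof.* If $2k$ intervals are met, we can choose simple numbers $\sigma_i=|P_i(\xi)/Q_i(\xi)|$, $1\le i\le k$, such that $\lambda_i=|\log(\sigma_i/u)|$ satisfies $\lambda_1\ge1$ and $\lambda_{i+1}\ge2\lambda_i$. For $S\subseteq\{1,\dots,k\}$ put

$$\Psi_S=\prod_{i\in S}P_i\prod_{i\notin S}(uQ_i),$$

regarded as a polynomial in $(\xi,u)$. The absolute values of these polynomials at the given point are nonzero and differ pairwise by a factor of at least two. Hence no nontrivial combination of them with coefficients in $\{0,\pm1\}$ vanishes. Their $2^{2^k}$ subset sums are therefore distinct polynomials.

These sums involve at most $(km)^{O(m^2)}$ monomials, and their coefficients have $O(km\log m)$ bits. Thus $2^k\le(km)^{O(m^2)}$, which gives $k=O(m^2\log m)$. □

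**Lemma 10.** *There is a procedure Jump that takes a center at $t\ge\varepsilon$ and returns, in polynomially many steps, a center at some $t'\le t/H^{20}$ such that $[t'/H^{40},H^{40}t]$ contains a simple number.*

*Proof.* Let $y^0$ be the given center. Put $\theta=H^{-20}$ and compute a center $y$ at $\theta t$ by Corollary 7. Find the piece $g$ of $F$ at $y$ by $n$ further evaluations inside its cell.

Divide $F$ by $t$ and each $\ell_e$ by $|\ell_e(y^0)|$. In these units $1\le R_e(1)\le H$. Put

$$\mathcal N=\{e\mid|\ell_e(y)|<H^{-3}\},\qquad\mathcal B=E\setminus\mathcal N.$$

Gaussian elimination with partial pivoting selects $n$ of the $\ell_e$ as coordinates so that the linear coefficients of every $\ell_e$ are at most $2^n$ in absolute value. Evaluation at $y^0$ bounds the constant term by $1+n2^n$. Thus the coefficients of each $\ell_e$ have absolute sum at most $H$.

Write the coordinates as $(p,q)$, with $p$ from $\mathcal B$ and $q$ from $\mathcal N$, and write

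$$\ell_e=\varphi_e(p)+\psi_e(q),\qquad g=\text{const}+\varphi_g(p)+\psi_g(q).$$

Here $\varphi_e$ is affine and the other three functions are linear. We use $\|\cdot\|_1$ for the absolute sum of the coefficients of a function, and $\|\cdot\|$ for the maximum norm of a point. Define

$$s_0=\max_{e\in\mathcal N}\|\varphi_e\|_1,\qquad s=\max\{s_0,\|\varphi_g\|_1,\varepsilon/t\},$$

with $s_0=0$ if $\mathcal N$ is empty. Write $y=(\bar p,\bar q)$ and $y_\sigma=(\bar p,(\sigma/\theta)\bar q)$.

Choose any $\sigma^*\in[H^3s,2H^3s]$. If $\sigma^*\le\theta$, run the procedure of Corollary 7 on $y_{\sigma^*}$, with $T=H^9\sigma^*$ and target $\sigma^*$. Return the resulting center if there is one. In all other cases return $y$.

A returned center is always correct, by Lemma 6. The assertion therefore holds if $[t/H^{40},H^{40}t]$ contains a simple number. Assume that it contains none. Let $t_1t$ be the largest simple number below $t$; it exists because $\varepsilon$ is simple. Then $t_1<H^{-40}$.

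(I) We first describe the widths, in the original units. By (4), the polytope $\{x\mid\kappa_e\ell_e(x)\le u\ \forall e\}$ lies between $L(u)$ and $L(\rho u)$. By Cramer's rule, the maximum of $|\ell_e|$ over this polytope is a piecewise affine function of $u$. Its breakpoints are simple. For each affine part $a+bu$, the numbers $|a|$, $|b|$ and $|a/b|$ are simple whenever they are defined and nonzero.

On $[\theta t,t]$ there is therefore only one affine part, and one of its two terms is at least twice the other in absolute value. Hence there is a simple $\gamma_e$ such that one of

$$R_e(u)\in[\gamma_e/H,\,2\gamma_e]\qquad\text{and}\qquad R_e(u)\in[\gamma_eu/H,\,2\gamma_eu]$$

holds throughout the interval. The first case gives $e\in\mathcal B$. The second gives $e\in\mathcal N$ and, in the new units,

$$R_e(\theta)\le H^3\theta\qquad(e\in\mathcal N).\tag{8}$$

(II) We show that $s\le H^{13}t_1$. Let $e\in\mathcal N$. A nonzero coefficient of $\varphi_e$, multiplied by $t$, is within a factor $H^3$ of $|a|\gamma_j/\gamma_e$. Here $a$ is the corresponding coefficient before scaling, and $\gamma_j$ is replaced by $1$ for the constant term. This number is simple and at most $H^4t$, so it is at most $t_1t$. Thus $s_0\le H^4t_1$.

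Let $z=(p,q)$ be a center at $\sigma\le1$. Then $\|p\|\le H$, and $|\ell_e(z)|\ge\sigma/(2H)$ for all $e$ by (5). For $e\in\mathcal N$ we have $\ell_e(p',\mu q)-\mu\ell_e(z)=\varphi_e(p')-\mu\varphi_e(p)$. Consequently

$$\frac{\ell_e(p',\mu q)}{\mu\ell_e(z)}\in\Big[\frac12,\frac32\Big]\quad\text{if }e\in\mathcal N,\ \ \|p'\|\le2H,\ \ \min\{1,\mu\}\sigma\ge H^3s_0/2.\tag{9}$$

Apply (9) to $z=y$, with $\mu\theta=H^7t_1$ and $\|p'-\bar p\|\le H^{-5}$. By (8), the functions indexed by $\mathcal B$ change by at most $H^{-4}$. All the points $x=(p',\mu\bar q)$ therefore lie in the cell of $y$.

Let $\ell_e(y)>0$. If $e\in\mathcal N$, then $\kappa_e\ell_e(x)\le2\mu\theta$. If $e\in\mathcal B$, then in the original units $\kappa_e\gamma_e$ is zero or simple, and is at most $H^2\theta t$. It is thus at most $t_1t$, and $\kappa_e\ell_e(x)\le3t_1$ in the new units.

By (4), $0\le D(x)\le H^8t_1$ at all these points. It follows that $\|\varphi_g\|_1\le H^{13}t_1$. Since also $\varepsilon/t\le t_1$, we obtain $s\le H^{13}t_1$ and $\sigma^*\le2H^{16}t_1\le\theta$.

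(III) We show that the jump succeeds. Changing $\bar q$ by at most $\theta/(2H^2)$ does not leave the cell of $y$. Since $D\ge0$ and $D(y)\le\theta$, we get $\|\psi_g\|_1\le H^3$.

Let $\sigma\in[\sigma^*,\theta]$, and suppose that

$$R_e(\sigma)\ge H^{-14}\qquad(e\in\mathcal B).\tag{10}$$

This holds for $\sigma=\theta$. We claim that a center $z=(p,q)$ at $\sigma$ satisfies $\|q\|\le H^4\sigma$.

Suppose not, and put $\mu=2H^3\theta/\|q\|$, which is at least $2$ by (8). The segment from $(p,q/2)$ to $(p,\mu q)$ lies in one cell. For $\mathcal N$ this follows from (9). For $\mathcal B$ the change from $z$ is at most $2H^{-16}<H^{-15}\le|\ell_e(z)|$. As $D$ is affine and nonnegative on this segment, $D(p,\mu q)\le2\mu\sigma\le\theta$. This contradicts (8) and proves the claim.

Since $z$ is a center, the claim gives $\|q\|\le H^5\sigma$ throughout $L(\sigma)$, and in particular at $x^*$. As in (II), $y_\sigma$ lies in the cell of $y$. Therefore

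$$D(y_\sigma)\le g(y_\sigma)-g(x^*)\le2Hs+H^3(H^3+H^5)\sigma\le H^9\sigma.$$

Moreover, $|\ell_e(y_\sigma)|\ge H^{-3}/2$ for $e\in\mathcal B$. By (5), inequality (10) now holds on $[\sigma/2,\sigma]$. By induction, all these conclusions hold at $\sigma^*$.

Finally, let $T=H^9\sigma^*\le1$. For $e\in\mathcal B$ we have $R_e(T)\le H$. For $e\in\mathcal N$ we have $R_e(T)\le2H^9(Hs+H^6\sigma^*)\le H^{16}\sigma^*$, while $|\ell_e(y_{\sigma^*})|\ge\sigma^*/(4H)$ by (9).

Corollary 7 thus applies and gives a center at $t'=\sigma^*t\le2H^{16}t_1t$. The simple number $t_1t$ lies in the required interval. □

### 3.4 The algorithm

Choose $\varepsilon$ so that distinct values of $F$ at vertices of the division differ by at least $\varepsilon$.

**Center_Algorithm**

**Input:** A center $y$ at $t$.
**Output:** A minimizer of $F$.

1. Begin a new phase by putting $u:=t$.
2. If $t<\varepsilon$, go to 4. Otherwise update $(y,t)$ by Jump.
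3. If $t<\varepsilon$, go to 4. Otherwise call Leap with $\tau=t/u$. If it gives up, go to 1. If it succeeds, update $(y,t)$ and go to 2.
4. Return a vertex minimizing the piece of $F$ at $y$ over the cell of $y$.

The returned vertex has $D<\varepsilon$, so it is a minimizer.

**Proposition 11.** *Center_Algorithm makes $O(mN^2)$ calls to Jump and Leap.*

*Proof.* Put $K=40\log H$. Within a phase, let $d_j$ be the value of $\log(u/t)$ before the $j$th call to Jump. A successful Leap doubles this quantity, so $d_{j+1}\ge2d_j+K$.

For $j\ge3$, except possibly the last index, Lemma 10 gives a simple $\sigma_j$ with $\log(u/\sigma_j)\in[d_j/2,d_{j+1}]$. The values for $j$ and $j+3$ differ by a factor of at least two. By Lemma 9, a phase has $O(N)$ calls.

Now consider a phase that starts at $u$ and ends at $u'$ because Leap gives up. By Lemma 8 there is a threshold $t_e\in[(u')^2/u,u']$. Assign the phase to $e$, and put $\delta(v)=\log(v/t_e)$. Then

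$$0\le\delta(u')\le\min\{\delta(u)/2,\ \delta(u)-K/2\}.$$

Thus $\delta(u')\ge2K$ in all but $O(1)$ of the phases assigned to $e$. In each such phase, the first Jump gives a simple $\sigma$ with $\delta(\sigma)\in[\delta(u')/2,2\delta(u)]$. Taking every fourth of these phases, we obtain values that differ by factors of at least two.

By Lemma 9, $O(N)$ phases are assigned to each of the $2m$ indices. □

**Theorem 12.** *Let $F$ be $E$-convex and given by an evaluation oracle, where the $\ell_e$ are given and have integer coefficients. Let a full-dimensional rectangle with integer bounds be given. Suppose also that we are given an integer $U\ge2$ bounding these integers and the numerators and denominators of the coefficients of the pieces of $F$.*

*Then minimizing $F$ over the rectangle reduces, deterministically and in strongly polynomial time, to instances of (LP) whose columns are normals of the $\ell_e$ and signed unit vectors.*

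*Proof.* Add to $F$ the function $2U$ times the $\ell_1$-distance to the rectangle, and add the facet hyperplanes of the rectangle to the division. The minimizers of the new function are the required ones, and the assumptions of this section hold. By Cramer's rule we may take $\varepsilon=(nU)^{-4n-2}$.

For any $t\in[7nU^2,14nU^2]$ we have $U\square\subseteq L(t)$ and $L(2t)\subseteq32nU\square$. Local with $\Omega=U\square$ and $T=t$ therefore supplies an initial center. Proposition 11 bounds the number of steps.

It remains to bound the size of the numbers. Count an evaluation or a call to (LP) as the linear algebra that expresses its answer through a piece or a basis. The run then consists of at most $B$ arithmetic operations, for a fixed polynomial $B$ in $n$ and $m$. All its numbers have size $O(2^B\log U)$. If $\log U\ge2^B$, this is $O(\log^2U)$ and we are done. This condition can be tested by at most $B$ squarings, stopping as soon as $U$ is exceeded.

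Otherwise $\log\log U<B$. Repeated squaring then rounds any number between $U^{-\mathrm{poly}(n,m)}$ and $U^{\mathrm{poly}(n,m)}$ to a power of two in polynomially many steps. All scales $t$ lie in this range because of the stopping rule. By (5), so do the numbers $|\ell_e(y)|$ for all centers $y$.

Choose the initial $t$ and every $\sigma^*$ to be powers of two. After each Jump or Leap, for each $e$ with $\ell_e(y)>0$, find a power of two $r_e$ with $r_e\le\ell_e(y)<2r_e$. Replace $y$ by a vertex of the polytope $\{r_e\le\ell_e\le2r_e\}$. This polytope lies in $\Omega_y$, so (6) shows that the new point is still a center.

Every call now starts with data of uniformly polynomial size. Within a call, the rounds of Leap pass on only the set $S$, and the repetitions in Local compose coordinate changes of size polynomial in $m$. Hence all sizes remain polynomial. □

## 4 A Min-Max Theorem

Let $P\subseteq\mathbb R^V$ be a nonempty rational polytope whose edges are parallel to given integer vectors $d_1,\dots,d_r$. Let $A\in\mathbb Z^{W\times V}$, $b\in\mathbb Z^W$ and $c\in\mathbb Z^V$, and let $\boldsymbol\beta=(\beta^+,\beta^-)$ be a pair of positive integer vectors on $W$. We are given an integer $U\ge2$ bounding these data and the numerators and denominators of the vertices of $P$.

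**Theorem 13.** *We have*

$$\min_{x\in P}\big\{\langle c,x\rangle+\|Ax-b\|_{\boldsymbol\beta}\big\}=\max_{y\in[-\beta^-,\beta^+]}\big\{\langle b,y\rangle-h_P(A^{\top}y-c)\big\}.\tag{11}$$

*Given an evaluation oracle for $h_P$, finding optimal solutions of both sides reduces, deterministically and in strongly polynomial time, to instances of (LP) whose columns are the vectors $\pm Ad_j$ and signed unit vectors. The number of steps is polynomial in $|V|$, $|W|$ and $r$. The same holds for solving $\min\{\langle c,x\rangle\mid x\in P,\ Ax=b\}$ or showing that it is infeasible.*

*Proof.* Identity (11) is the minimax theorem for $\langle c,x\rangle-\langle y,Ax-b\rangle$.

The function $F(y)=h_P(A^\top y-c)-\langle b,y\rangle$ is affine on the cells of the hyperplanes $\langle Ad_j,y\rangle=\langle c,d_j\rangle$ with $Ad_j\ne0$. Theorem 12 therefore gives an optimal $y$ and the common value $\operatorname{val}(c)$.

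To find $x$, consider the polyhedron

$$Q=\{(x,\zeta)\mid x\in P,\ \zeta\ge\|Ax-b\|_{\boldsymbol\beta}\}.$$

By Cramer's rule (see [10, Section 6.2]) we can compute $U_1=U^{\mathrm{poly}(|V|,|W|)}$ such that each vertex of $Q$ has coordinates and a common denominator bounded by $U_1$. Put

$$\eta=1/(8U_1^3),\qquad c'=c+(\eta,\eta^2,\dots,\eta^{|V|}),\qquad\delta=\eta^{|V|+1}.$$

The function $\langle c',x\rangle+\zeta$ has a unique optimal vertex in $Q$, and this vertex is also optimal for $c$. It remains optimal when $\delta$ times a unit vector $\chi_v$ is added to $c'$. Its coordinates are thus

$$x(v)=\big(\operatorname{val}(c'+\delta\chi_v)-\operatorname{val}(c')\big)/\delta.$$

These values require $|V|+1$ further applications of Theorem 12, after the cost and $\boldsymbol\beta$ are multiplied by a common denominator.

For the last assertion, take all entries of $\boldsymbol\beta$ equal to $4|V|UU_1^2$, where $U_1$ now refers to the polyhedron $Q$ for the ordinary $\ell_1$-norm. Every vertex of that polyhedron with $\zeta>0$ is then worse than every vertex with $\zeta=0$. Hence an optimal $x$ satisfies $Ax=b$ if and only if the program is feasible. □

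The reduction becomes an algorithm as soon as a solver for (LP) is supplied. Dadush, Koh, Natura, Olver, and Végh [2] solve in strongly polynomial time every linear program with at most two nonzero entries per column. Bounds on the variables are accommodated by the usual subdivision of arcs. Tardos [15] solves (LP) with a number of operations polynomial in the size of the matrix alone.

**Corollary 14.** *The problems in Theorem 13 can be solved in strongly polynomial time if*

(a) *every $Ad_j$ has at most two nonzero entries, or*

(b) *the entries of the $Ad_j$ have size bounded by a fixed polynomial in the dimensions.* □

We now return to skew bisubmodularity. Let $f$ and $\boldsymbol\alpha$ be integral and bounded by a given number, with $f$ $\boldsymbol\alpha$-bisubmodular. The greedy algorithm of [9] evaluates $h_{\mathrm P(f)}=\widehat f$ and bounds the size of the vertices of $\mathrm P(f)$. The walls of the simplicial division lie in the $O(|V|^2)$ hyperplanes

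$$y(v)=0,\qquad\alpha^{\tau}(v)y(u)=\pm\alpha^{\sigma}(u)y(v)\qquad(u\ne v,\ \sigma,\tau\in\{+,-\}).$$

Their normals therefore contain all edge directions of $\mathrm P(f)$.

**Corollary 15.** *Theorem 13 applies to $P=\mathrm P(f)$ with a value oracle for $f$, for all $A,b,c,\boldsymbol\beta$. If $A$ has at most one nonzero entry per column, both sides of (11) can be solved in strongly polynomial time.* □

Take $A$ to be the identity, $b=c=0$ and $\boldsymbol\beta=\boldsymbol\alpha$. Since $\widehat f$ is linear on each simplex, (11) becomes (1), and we recover the min-max theorem and the minimization result of [9]. Corollary 14(a) also covers the polybasic polytopes of [7] under the same condition on $A$, provided their edge directions are given. Theorem 13 itself places no restriction on the supports of the directions.

## 5 Concluding Remarks

We have shown that a short list of edge directions is enough to reduce optimization over an oracle-given polytope to explicit linear programming. The solver for (LP) cannot be dispensed with: when $P$ is a rectangle, the last problem in Theorem 13 is itself an arbitrary explicit program with bounded variables. Any solver for general linear programs may be substituted, and the resulting algorithm inherits that solver's model of computation.

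Our algorithm uses the ellipsoid method, and its polynomial has high degree. It does not improve the running times known for (1) itself. We have not determined the best constant in Theorem 4. We also leave open whether the reduction is possible when only the number of edge directions, and not the list, is given.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810.

[2] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proc. STOC 2024*, 1561–1572.

[3] D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. In *Proc. SODA 2022*.

[4] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948.

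[5] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.

[6] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[7] S. Fujishige, K. Makino, T. Takabatake, and K. Kashiwabara. Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. *Discrete Mathematics*, 280:13–27, 2004.

[8] S. Fujishige and S. Tanigawa. Polynomial combinatorial algorithms for skew-bisubmodular function minimization. *Mathematical Programming*, 171:87–114, 2018.

[9] S. Fujishige, S. Tanigawa, and Y. Yoshida. Generalized skew bisubmodularity: a characterization and a min-max theorem. RIMS-1781, 2013; *Discrete Optimization*, 12:1–9, 2014.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

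[11] A. Huber and A. Krokhin. Oracle tractability of skew bisubmodular functions. *SIAM Journal on Discrete Mathematics*, 28:1828–1837, 2014.

[12] A. Huber, A. Krokhin, and R. Powell. Skew bisubmodularity and valued CSPs. *SIAM Journal on Computing*, 43:1064–1084, 2014.

[13] H. Jiang. Minimizing convex functions with rational minimizers. arXiv:2007.01445.

[14] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 1998.

[15] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[16] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[17] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.
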